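# Improved prediction for a matrix-variate normal distribution with unknown mean and covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Kullback–Leibler prediction of a normal $d\times r$ matrix whose mean $M$ and $r\times r$ covariance matrix are both completely unknown. For $|d-r|\ge2$ we give a shrinkage prior whose Bayesian predictive density dominates the best affine invariant one, under an explicit condition on the design. The improvement has a lower bound that depends on the parameters only through the rank of $M$. For $n$ independent observations with $(n-1)d\ge r$, the condition holds if $\min(d,r)=1$, if $d>r$ and $n\ge3$, or if $(n-1)d\ge3r$. In particular, the Student predictive density for $N_r(\mu,\Sigma)$ is dominated by shrinkage of the mean whenever $n>r\ge3$. The proof rests on a transport map between matrix beta distributions that preserves the Loewner order.

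**Keywords** Bayesian prediction · Kullback–Leibler divergence · Loewner order · Matrix beta distribution · Singular value shrinkage · Unknown covariance matrix

## 1 Introduction

Let
$$X\sim N_{d\times r}(M,uI_d\otimes\Sigma),\qquad S\sim W_r(k,\Sigma),\qquad Y\sim N_{d\times r}(M,vI_d\otimes\Sigma)\tag{1}$$
be independent, so that the rows of $X$ are independent with covariance matrix $u\Sigma$. The constants $u,v>0$ and the integer $k\ge r$ are known, while $M$ and the positive definite matrix $\Sigma$ are unknown. A sample of $n$ observations from $N_{d\times r}(M,I_d\otimes\Sigma)$ reduces to (1) with $u=1/n$, $v=1$ and $k=(n-1)d$. Model (1) is also the canonical form of multivariate regression when the past and future designs have proportional Gram matrices, with $Y$ representing the future least squares estimate.

Having observed $(X,S)$, we report a density $\hat p$ for $Y$ and incur the risk
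$$R\{(M,\Sigma),\hat p\}=E\log\frac{p(Y|M,\Sigma)}{\hat p(Y|X,S)}.$$
The Bayes rule for a prior is the posterior mean of $p(y|M,\Sigma)$ (Aitchison 1975). The standard choice is the matrix $t$ density $\hat p_I$ obtained from the prior $|\Sigma|^{-(r+1)/2}$ (Geisser 1965). It is the best affine invariant predictive density (Ng 1980; Keyes and Levy 1996).

Exact Stein effects in this problem are known when $\Sigma$ is known or scalar. For $r=1$ and known variance, Komaki (2001) proved dominance for Stein's harmonic prior, and George et al. (2006) proved it for superharmonic priors. Kato (2009) obtained Komaki's conclusion with the variance unknown. His result was extended by Boisbunon and Maruyama (2014) and Fourdrinier et al. (2019), still with one unknown scale. For $r\ge2$ and known $\Sigma$, Matsuda and Komaki (2015) showed that a singular value shrinkage prior improves on the uniform prior, and Tsukuma and Kubokawa (2017) found proper minimax priors.

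With $\Sigma$ completely unknown, shrinkage of $M$ has been studied for point estimation (Lin and Tsai 1973; Konno 1991; Tsukuma 2009; Yuasa and Kubokawa 2021). We know of no corresponding finite-sample theorem for Bayesian predictive densities.

The obstacle can be seen in Kato's proof. A new observation both sharpens the estimate of the mean and adds degrees of freedom to the estimate of the variance. Kato controls the second effect by the star ordering of beta distributions, which compares quantile functions. When $\Sigma$ is a matrix, the beta variables become matrices, which are only partially ordered and have no quantile function.

We construct a substitute: an explicit map that raises the degrees of freedom of a matrix beta distribution by one and preserves the Loewner order (Theorem 3). We use it to show that, for $|d-r|\ge2$, a shrinkage prior improves on $\hat p_I$ whenever $\log(1+u/v)$ exceeds an explicit number $\varepsilon$ (Theorem 2). If $\min(d,r)\ge2$, this requires $k\ge r+1+\min(d,r)/2$. The number $\varepsilon$ is zero when $\min(d,r)=1$, and also when $k$ is above an explicit threshold. The case $r=1$ is Kato's theorem, and the case $d=1$ is the ordinary multivariate normal model.

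We have not been able to remove the design condition when $\min(d,r)\ge2$. We also make no claim of minimaxity for $r\ge2$: the comparison throughout is with $\hat p_I$.

Section 2 derives the predictive densities and states the main theorem. Section 3 constructs the transport map, compares it with noncentral matrix beta distributions, and proves the theorem.

## 2 Main results

We write $|A|$ for the determinant and $\preceq$ for the Loewner order. Throughout, $|d-r|\ge2$ and
$$m=\min(d,r),\qquad l=\max(d,r),\qquad q=l-m-1\ge1,\qquad a=q/2 .$$

### 2.1 Prediction with the invariant prior

Under $\pi_I(M,\Sigma)=|\Sigma|^{-(r+1)/2}$, the posterior distribution is
$$\Sigma^{-1}\sim W_r(k,S^{-1}),\qquad M\,|\,\Sigma\sim N_{d\times r}(X,uI_d\otimes\Sigma).\tag{2}$$
Observing $Y$ as well replaces $(X,S,u,k)$ by $(X_+,S_+,w,k+d)$, where
$$X_+=\frac{vX+uY}{u+v},\qquad S_+=S+\frac{(Y-X)^\top(Y-X)}{u+v},\qquad w=\frac{uv}{u+v}.$$
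The matrices $X_+\sim N_{d\times r}(M,wI_d\otimes\Sigma)$ and $S_+\sim W_r(k+d,\Sigma)$ are independent, and $u/w=1+u/v$. The predictive density is
$$\hat p_I(Y|X,S)=\frac{\Gamma_r\{(k+d)/2\}}{\{\pi(u+v)\}^{dr/2}\,\Gamma_r(k/2)}\,\frac{|S|^{k/2}}{|S_+|^{(k+d)/2}} .$$

For a prior $h\pi_I$, let $H_k(X,S;u)$ be the mean of $h$ under (2). By Bayes' formula, the predictive density for $h\pi_I$ is
$$\hat p_I(Y|X,S)\,\frac{H_{k+d}(X_+,S_+;w)}{H_k(X,S;u)} .\tag{3}$$

### 2.2 Improved prediction

We use the prior $\pi_S=h\pi_I$ with
$$h(M,\Sigma)=\begin{cases}|M^\top M|^{-a},&d>r,\\ |M\Sigma^{-1}M^\top|^{-a},&d<r,\end{cases}$$
and denote its predictive density by $\hat p_S$. The first factor is the prior of Matsuda and Komaki (2015). The second is its transpose in the Mahalanobis metric, and equals $(\mu^\top\Sigma^{-1}\mu)^{-(r-2)/2}$ when $d=1$. Related priors appear in the work on estimation cited above.

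For an integer $f\ge m$ and an $m\times m$ matrix $\Xi\succ0$, put
$$F_f(\Xi)=P(\tilde A\preceq\tilde S^{1/2}\,\Xi\,\tilde S^{1/2}),$$
where $\tilde A\sim W_m(q,I)$ and $\tilde S\sim W_m(f,I)$ are independent. The matrix $\tilde A$ may be singular. The function $F_f$ depends only on the eigenvalues of $\Xi$ and is nondecreasing in each.

**Theorem 1** *The density $\hat p_S$ is given by (3) with*
$$H_k(X,S;u)=\begin{cases}|X^\top X|^{-a}\,F_k(S^{-1/2}X^\top XS^{-1/2}/u),&d>r,\\[6pt] \dfrac{\Gamma_m(k/2-a)}{2^{ma}\,\Gamma_m(k/2)}\,|XS^{-1}X^\top|^{-a}\,F_{k-q}(XS^{-1}X^\top/u),&d<r.\end{cases}\tag{4}$$

*Proof* Let $x$ be an $l\times m$ matrix of full rank, and let $N$ be a standard normal matrix of the same size. Start from
$$|x^\top x|^{-a}=(2\pi)^{-qm/2}\int_{\mathbb R^{q\times m}} \mathrm e^{-\operatorname{tr}(Bx^\top xB^\top)/2}\,\mathrm dB .$$
Replace $x$ by $x+N$ and take expectations. Then substitute $C=B(I+B^\top B)^{-1/2}$, for which $\mathrm dC=|I+B^\top B|^{-l/2}\mathrm dB$ because $l=q+m+1$. This gives
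$$\begin{aligned}E|(x+N)^\top(x+N)|^{-a}&=(2\pi)^{-qm/2}\int_{C^\top C\prec I}\mathrm e^{-\operatorname{tr}(Cx^\top xC^\top)/2}\,\mathrm dC\\&=|x^\top x|^{-a}P(\tilde A\preceq x^\top x).\end{aligned}\tag{5}$$

Write $\Omega=\Sigma^{-1}$. If $d>r$, then by (5) the posterior mean of $h$ given $\Omega$ is
$$|X^\top X|^{-a}P(\tilde A\preceq\Omega^{1/2}X^\top X\Omega^{1/2}/u).$$
The probability depends only on eigenvalues. Averaging over $\Omega=S^{-1/2}\tilde SS^{-1/2}$ with $\tilde S\sim W_m(k,I)$ yields the first formula.

If $d<r$, the posterior mean given $\Omega$ is $|X\Omega X^\top|^{-a}P(\tilde A\preceq X\Omega X^\top/u)$, and $X\Omega X^\top\sim W_m(k,XS^{-1}X^\top)$. The determinant factor lowers the degrees of freedom from $k$ to $k-q\ge m+1$ and produces the constant in (4). □

For an integer $j\ge m/2$, define
$$\epsilon_j=\frac{\max\{q(m+2)-2j,\,0\}}{j^2\,(j+3-m/2)} .$$
Our main result is the following.

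**Theorem 2** *Let $|d-r|\ge2$ and $k\ge r$. If $m=1$, put $\varepsilon=0$. If $m\ge2$, assume that $k\ge r+1+m/2$ and put*
$$\varepsilon=\sum_{j=k-r-1}^{k+d-r-2}\epsilon_j .$$
*Suppose that*
$$\varepsilon<\log(1+u/v).\tag{6}$$
*Then $\hat p_S$ has strictly smaller risk than $\hat p_I$ at every $(M,\Sigma)$, and*
$$R\{(M,\Sigma),\hat p_I\}-R\{(M,\Sigma),\hat p_S\}\ \ge\ \frac q2\,(m-\operatorname{rank}M)\,\{\log(1+u/v)-\varepsilon\}.\tag{7}$$

In particular, $\varepsilon=0$ if $m=1$ or $k\ge r+1+q(m+2)/2$. In these cases dominance holds for all $u$ and $v$.

When $\operatorname{rank}M<m$, the bound (7) stays positive however large the nonzero singular values of $M$ are and however ill-conditioned $\Sigma$ is. For comparison, the whole risk of the uniform prior with $\Sigma$ known is $(dr/2)\log(1+u/v)$.

### 2.3 Independent samples

**Corollary 1** *Let $|d-r|\ge2$, and consider $n$ independent observations with $(n-1)d\ge r$. The conclusions of Theorem 2 hold in each of the following cases:*

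(a) $\min(d,r)=1$;

(b) $d>r$ *and* $n\ge3$;

(c) $(n-1)d\ge3r$.

*Proof* In case (a), $\varepsilon=0$. Let $m\ge2$ and $j_0=(n-1)d-r-1$. In cases (b) and (c) we have $j_0\ge\max(q,m/2)$, so $\epsilon_j\le qm/\{j^2(j+3-m/2)\}$ for $j\ge j_0$. Since $\log(1+1/n)>1/(n+1)$, it suffices to prove $\varepsilon\le1/(n+1)$.

In case (b), put $x=q/d$. Then $r\le(1-x)d$ and $j_0=(n-2+x)d$, so
$$\varepsilon\le\frac{x(1-x)}{(n-2+x)^2(n-5/2)} .$$
For $n=3$ this is at most $1/4$, because $8x(1-x)\le(1+x)^2$. For $n\ge4$, use $x(1-x)\le1/4$.

In case (c) with $d>r$, only $n=2$ remains. Then $j_0=q\ge2r-1\ge3$. For $j\ge q$,
$$j^2(j+3-r/2)\ge j^2(3j+11)/4\ge\tfrac34\,j(j+1)(j+2).$$
Summing over $j\ge q$ gives $\varepsilon\le2r/\{3(q+1)\}\le1/3$.

In case (c) with $d<r$, put $s=j_0/d$. From $j_0\ge2r-1$ we get $q\le j_0/2-d$ and $s>2$. From $j_0\ge2k/3-1$ we get $n+1\le3s/2+11/4\le2s^2$. Therefore
$$\varepsilon\le\frac{s/2-1}{s^2(s-1/2)}\le\frac1{2s^2}\le\frac1{n+1}.\qquad□$$

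In the remaining cases, such as $n=2$ with $r+2\le d<3r$, the hypotheses of Theorem 2 must be checked directly and may fail.

Conditions (a)–(c) persist as $n$ increases. By the chain rule for the Kullback–Leibler divergence, dominance therefore extends to the joint prediction of any number of future observations.

## 3 Proof of Theorem 2

In this section $f\ge m$ is an integer, and
$$\beta=\frac{f+1}2,\qquad\gamma=\frac{f-m-1}2 .$$
Thus $\beta=\gamma+1+m/2$ and $\gamma\ge-1/2$.

Let $\mathcal Z$ be the set of symmetric $m\times m$ matrices with $0\preceq Z\preceq I$, and let $\mathcal Z_+$ be the subset where $Z\succ0$. A function on $\mathcal Z$ is *spectral* if it depends only on the eigenvalues $z_1,\dots,z_m$. It is *increasing* if it is nondecreasing for $\preceq$. The gradient of a smooth increasing spectral function is nonnegative definite and commutes with $Z$.

### 3.1 An order-preserving map between matrix beta distributions

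Let $N$ be a standard normal matrix with $m$ columns, independent of $S_f\sim W_m(f,I)$. Write $N^\top N+S_f=L^\top L$, with $L$ upper triangular with positive diagonal. A change of variables shows that $D=NL^{-1}$ is independent of $L$ and has density proportional to $|I-D^\top D|^\gamma$ on $D^\top D\prec I$.

When $N$ has $q$ rows, we denote the law of $I-D^\top D$ by $\mathcal B_f$. This is a matrix beta distribution, singular if $q<m$. The matrix $(I+\tilde S^{-1/2}\tilde A\tilde S^{-1/2})^{-1}$ is orthogonally invariant in law and has the same eigenvalue distribution. Hence
$$F_f(\Xi)=P\{\tilde Z\succeq(I+\Xi)^{-1}\},\qquad\tilde Z\sim\mathcal B_f .\tag{8}$$

**Theorem 3** *For all integers $q\ge1$ and $f\ge m\ge1$, there is a continuous map $T:\mathcal Z_+\to\mathcal Z_+$, commuting with orthogonal conjugation, such that*

(i) $T$ *carries $\mathcal B_f$ to* $\mathcal B_{f+1}$;

(ii) $Z_1\preceq Z_2$ *implies* $T(Z_1)\preceq T(Z_2)$;

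(iii) $T(Z)\succeq Z$.

We obtain $T$ as the flow of a velocity field along a path of distributions. This device is due to Moser (1965), and Kim and Milman (2012) used it to construct contractions. What is needed here is a path whose velocity field respects the Loewner order.

*Proof* **Step 1: the path.** For $D\in\mathbb R^{q\times m}$, $\zeta\in\mathbb R^m$ and $0<\tau\le1$, put
$$Z=I-D^\top D,\qquad t=\|\zeta\|^2,\qquad g_\tau=\tau+(1-\tau)t,\qquad G_\tau=\tau I+(1-\tau)Z .$$
Give $(D,\zeta)$ the density proportional to
$$|Z-\zeta\zeta^\top|^\gamma\,g_\tau^{-\beta}\qquad\text{on } Z\succ\zeta\zeta^\top .\tag{9}$$
Given $D$, the vector $\xi=Z^{-1/2}\zeta$ has density proportional to
$$(1-\|\xi\|^2)^\gamma\,g_\tau^{-\beta}\qquad\text{on }\|\xi\|<1,\quad\text{where } t=\xi^\top Z\xi .\tag{10}$$

The weight $(1-\|\xi\|^2)^\gamma$ is the density, up to a constant, of the first $m$ coordinates of a uniform unit vector $o\in\mathbb R^{f+1}$. For positive definite $P$ we have $E(o^\top Po)^{-(f+1)/2}=|P|^{-1/2}$. Taking $P=\operatorname{diag}(G_\tau,\tau I)$ gives
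$$\int(1-\|\xi\|^2)^\gamma g_\tau^{-\beta}\,\mathrm d\xi=c_0\,\tau^{-\gamma-1}|G_\tau|^{-1/2},\tag{11}$$
where $c_0$ does not depend on $\tau$ or $Z$. So $D$ has density proportional to $|Z|^{\gamma+1/2}|G_\tau|^{-1/2}$. The law of $Z$ is $\mathcal B_{f+1}$ at $\tau=1$, and it tends to $\mathcal B_f$ in total variation as $\tau\to0$.

**Step 2: the velocity of $t$.** Write $D=D_0(I-\zeta\zeta^\top)^{1/2}$. Under (9), the variables $D_0$, $\zeta/\|\zeta\|$ and $t$ are independent, and only the law of $t$ depends on $\tau$. Its density is
$$\varrho_\tau(t)=\frac{\rho(t)\,g_\tau^{-\beta}}{\lambda(\tau)},\qquad\rho(t)=t^{m/2-1}(1-t)^{a+\gamma},$$
where $\lambda(\tau)$ is the normalizing constant.

Put $\omega(\sigma)=\sigma^{\gamma+1}(1-\sigma)^{a+\beta-1}$ and
$$\mathcal Ly=\partial_\sigma\{\sigma(1-\sigma)\,\omega\,\partial_\sigma y\}-\beta(a+\gamma+1)\,\omega y .$$
Direct differentiation gives
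$$\rho\,\mathcal L g_\sigma^{-\beta}=\beta\omega\,\partial_t\{t(1-t)\rho\,g_\sigma^{-\beta-1}\}.$$
This is the identity behind Euler's integral for the hypergeometric function (Erdélyi et al. 1953, Sect. 2.1.3). Integrating it over $t$ shows that $\mathcal L\lambda=0$. Therefore
$$\partial_\sigma\{\sigma(1-\sigma)\,\omega\lambda^2\,\partial_\sigma\varrho_\sigma\}=\beta\omega\lambda\,\partial_t\{t(1-t)\rho\,g_\sigma^{-\beta-1}\}.$$
Integrating over $\tau<\sigma<1$, we obtain
$$\partial_\tau\varrho_\tau+\partial_t\{t(1-t)\,\alpha\,\varrho_\tau\}=0,\qquad
\alpha=\frac{\beta\,g_\tau^{\beta}}{\tau(1-\tau)}\int_\tau^1\frac{\omega(\sigma)\lambda(\sigma)}{\omega(\tau)\lambda(\tau)}\,g_\sigma^{-\beta-1}\,\mathrm d\sigma .\tag{12}$$

**Step 3: the velocity of $Z$.** Let $t$ move with velocity $t(1-t)\alpha$, while $D_0$ and the direction of $\zeta$ stay fixed. Then $D$ moves with velocity $-\alpha D\zeta\zeta^\top/2$. So for smooth $\phi$,
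$$\frac{\mathrm d}{\mathrm d\tau}E\phi(Z)=E\operatorname{tr}\{\nabla\phi(Z)\,V_\tau(Z)\},\tag{13}$$
where $V_\tau(Z)$ is the conditional mean, given $Z$, of $\alpha\{\zeta\zeta^\top(I-Z)+(I-Z)\zeta\zeta^\top\}/2$.

In an eigenbasis of $Z$, the density (10) is invariant under sign changes. So $V_\tau(Z)$ is diagonal in that basis, with entries $z_i(1-z_i)\mu_i$, where $\mu_i=E(\alpha\xi_i^2\,|\,Z)$. Differentiating (11), with $\sigma$ in place of $\tau$, with respect to $z_i$ and using (12) gives
$$\mu_i(\tau,Z)=\int_\tau^1\mathsf k(\tau,\sigma)\,\frac{|G_\tau|^{1/2}}{|G_\sigma|^{1/2}}\,\frac{\mathrm d\sigma}{\sigma+(1-\sigma)z_i},\tag{14}$$
where
$$\mathsf k(\tau,\sigma)=\frac1{2\tau(1-\tau)}\left(\frac{1-\sigma}{1-\tau}\right)^{a+\beta-1}\frac{\lambda(\sigma)}{\lambda(\tau)}>0 .$$
Equivalently,
$$V_\tau(Z)=\int_\tau^1\mathsf k(\tau,\sigma)\,\frac{|G_\tau|^{1/2}}{|G_\sigma|^{1/2}}\,Z(I-Z)G_\sigma^{-1}\,\mathrm d\sigma .\tag{15}$$

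For $\tau>0$ this field is smooth in $Z\in\mathcal Z$ and continuous in $\tau$ up to $\tau=1$. Its flow fixes eigenvectors, increases eigenvalues, and preserves both $\mathcal Z$ and its interior. Let $T_\tau$ be the flow from time $\tau$ to time $1$. By (13), $E\phi(T_\tau(Z))$ does not depend on $\tau$. So $T_\tau$ carries the law of $Z$ at time $\tau$ to $\mathcal B_{f+1}$.

Scaling $t$ by $\sigma$ shows that $\sigma^{\gamma+1}\lambda(\sigma)$ is bounded away from $0$ and $\infty$ on $(0,1]$. Since $\gamma\ge-1/2$, it follows that $\int_\tau^1\mathsf k(\tau,\sigma)\,\mathrm d\sigma=O(\tau^{-1/2})$. On each set $\{Z\in\mathcal Z:Z\succeq\delta I\}$ with $\delta>0$, the size and the Lipschitz constant of $V_\tau$ are thus integrable in $\tau$. Hence $T_\tau$ converges locally uniformly on $\mathcal Z_+$, as $\tau\to0$, to a continuous map $T$. This map satisfies (i) and (iii).

**Step 4: the order.** For $\sigma>\tau$, the ratio $|G_\tau|/|G_\sigma|$ is increasing in $Z$, because it is a product of increasing functions of the eigenvalues. Also,
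$$0\preceq Z(I-Z)G_\sigma^{-1}=\frac{\{\sigma Z^{-1}+(1-\sigma)I\}^{-1}-Z}{1-\sigma},$$
and the first term of the numerator is increasing for $\preceq$. So (15) has the following property:
$$Z_1\preceq Z_2,\quad y^\top Z_1y=y^\top Z_2y\quad\Longrightarrow\quad y^\top V_\tau(Z_1)y\le y^\top V_\tau(Z_2)y .$$
By the comparison theorem of Volkmann (1972), a field that is continuous in time, locally Lipschitz in the state and has this property generates a flow that preserves $\preceq$. We apply it on the interior of $\mathcal Z$ and extend by continuity. Thus each $T_\tau$ preserves $\preceq$, and so does $T$. □

### 3.2 Comparison with noncentral distributions

For $c\ge1$, put $Z^{[c]}=Z\{Z+c(I-Z)\}^{-1}$. This map preserves $\preceq$, multiplies $Z^{-1}-I$ by $c$, and lowers each $\log\{z_i/(1-z_i)\}$ by $\log c$. Define also
$$\alpha^*=\frac{\beta}{\tau\{\beta+(a+1)g_\tau\}},\qquad\mu_i^*(\tau,Z)=E(\alpha^*\xi_i^2\,|\,Z),$$
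where the expectation is under (10) and coordinates refer to an eigenbasis of $Z$. We shall see that $\mu_i^*$ bounds the velocity of every noncentral distribution. First we compare it with $\mu_i$.

**Lemma 1** *Let $j=f-m-1\ge1$, $0<\tau<1$ and $c\ge1$. Then*
$$\mu_i^*(\tau,Z)-\mu_i(\tau,Z^{[c]})\le\frac{\max\{q(m+2)-2j,\,0\}}{j^2(j+3)}+\frac{m\log c}{2\tau(j+3)} .$$

*Proof* Write $g=g_\tau$ and $y=\gamma+ag$. Note that $\gamma=j/2>0$.

We first show that $\alpha\ge\gamma/(\tau y)$. The function $J(t)=t(1-t)\varrho_\tau\{\alpha-\gamma/(\tau y)\}$ vanishes at $t=0$ and $t=1$. By (12) and direct differentiation,
$$\frac{\tau(1-\tau)J'(t)}{\varrho_\tau(t)}=\text{const}+\frac{\gamma+\tau\{a(\beta-\gamma)+m\gamma/2\}}{y}+\frac{a\gamma(g-\tau)(1-g)}{y^2}.$$
The derivative of the right side in $g$ is at most $a\gamma(\tau-2g)/y^2<0$. So $J'$ changes sign once, from positive to negative, and $J\ge0$. Consequently,
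$$\alpha^*-\alpha\le\frac{\max\{\beta a-\gamma(a+1),\,0\}}{\beta\gamma}\,\frac g\tau,\qquad\beta a-\gamma(a+1)=\frac{q(m+2)-2j}4 .\tag{16}$$

Next we bound two moments under (10). Given the other coordinates, $\xi_i$ has density proportional to $(s-\xi_i^2)^\gamma$, for some $s\le1$, times a nonincreasing function of $\xi_i^2$. This remains true if (10) is multiplied by $g$. Hence
$$E\xi_i^2\le\frac1{j+3},\qquad E(g\xi_i^2)\le\frac{Eg}{j+3}.$$
The divergence of $\xi(1-\|\xi\|^2)^\gamma g^{1-\beta}$ integrates to zero over the unit ball. This gives $2(\beta-1)E(g-\tau)\le mEg$, and so $Eg\le\beta\tau/\gamma$. Combining these bounds with (16) and $\alpha^*\le1/\tau$, we find
$$\mu_i^*\le\frac1{\tau(j+3)},\qquad\mu_i^*-\mu_i\le\frac{\max\{q(m+2)-2j,\,0\}}{j^2(j+3)} .$$

Finally, $Z/c\preceq Z^{[c]}\preceq Z$, so (14) gives $\mu_i(\tau,Z^{[c]})\ge c^{-m/2}\mu_i(\tau,Z)$. The lemma follows from
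$$\mu_i^*-c^{-m/2}\mu_i=c^{-m/2}(\mu_i^*-\mu_i)+(1-c^{-m/2})\mu_i^*$$
and $1-c^{-m/2}\le(m/2)\log c$. □

Now let $x\sim N_{l\times m}(\Theta,I_l\otimes I_m)$ be independent of $S_f\sim W_m(f,I)$, and put
$$Z_f=(I+S_f^{-1/2}x^\top xS_f^{-1/2})^{-1}.$$
The next result takes the place of the star ordering in Kato's argument.

**Proposition 1** *If $m=1$, let $\epsilon=0$. If $m\ge2$, assume that $j=f-m-1\ge m/2$ and let $\epsilon=\epsilon_j$. Then, for every $\Theta$ and every continuous increasing spectral function $\phi$ on $\mathcal Z$,*
$$E\phi\big(Z_{f+1}^{[\mathrm e^\epsilon]}\big)\le E\phi\{T(Z_f)\}.$$

*Proof* **Step 1: reduction.** Only the eigenvalues of $A=x^\top x$ matter, so we may average its law over orthogonal conjugations. The averaged noncentral Wishart density is the central one times a nonnegative combination of zonal polynomials (Muirhead 1982, Chaps. 7 and 10). The zonal polynomial of a partition $\kappa_1\ge\dots\ge\kappa_m\ge0$ is a positive multiple of the orthogonal average of
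$$\Delta_\kappa(A)=\prod_{i=1}^m|A_{[i]}|^{\kappa_i-\kappa_{i+1}},\qquad\kappa_{m+1}=0,$$
where $A_{[i]}$ is the leading $i\times i$ block (Faraut and Korányi 1994, Chap. XI).

The mixing weights do not involve $f$. So it suffices to treat the case where $x$ has density proportional to $\Delta_\kappa(x^\top x)\,\mathrm e^{-\operatorname{tr}(x^\top x)/2}$. For upper triangular $L$ we have $\Delta_\kappa(L^\top BL)=\Delta_\kappa(L^\top L)\Delta_\kappa(B)$. Thus $Z_f$ has the eigenvalue distribution of $I-D^\top D$, where $D\in\mathbb R^{l\times m}$ has density proportional to $\Delta_\kappa(D^\top D)\,|I-D^\top D|^\gamma$.

**Step 2: the case $m=1$.** We use a Neyman–Pearson argument of the kind given by Das Gupta and Perlman (1974). Realize $S_{f+1}$ as $S_f$ plus an independent $\chi^2_1$ variable. Consider testing $A\sim\chi_q^2$ against $A\sim\chi^2_{q+2+2\kappa_1}$ on the basis of $(Z_f,Z_{f+1})$. The likelihood ratio is proportional to $(1-Z_{f+1})^{1+\kappa_1}$.

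By Theorem 3(i), the regions $\{Z_{f+1}\le z\}$ and $\{T(Z_f)\le z\}$ have the same size, and the first is most powerful. So under the alternative, $Z_{f+1}$ is stochastically smaller than $T(Z_f)$. This is the claim. From now on $m\ge2$.

**Step 3: an integration by parts.** Let $E_\tau$ denote expectation under the density (9) multiplied by $\Delta_\kappa(D^\top D)$ and renormalized, where $D$ now has $l$ rows. The conditional law (10) is unchanged. The eigenvalues of $Z$ pass from those of $Z_f$, as $\tau\to0$, to those of $Z_{f+1}$, at $\tau=1$. In Steps 3 and 4, $\phi$ is any smooth increasing spectral function, and we put $W=(I-Z)\nabla\phi(Z)\succeq0$.

Write $D=D_0R$, where $R$ is upper triangular with positive diagonal and $R^\top R=I-\zeta\zeta^\top$. Put
$$\Pi_i=1-\zeta_1^2-\dots-\zeta_i^2,\qquad\Pi_0=1,\qquad B_i=\Pi_i/\Pi_{i-1}.$$
Then $\Delta_\kappa(D^\top D)=\Delta_\kappa(D_0^\top D_0)\prod_iB_i^{\kappa_i}$. A change of variables shows that, under $E_1$, the matrix $D_0$, the signs of the $\zeta_i$, and $B_1,\dots,B_m$ are independent, with
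$$B_i\sim Beta(c_i,\tfrac12),\qquad c_i+\tfrac12=a+\beta+1+\kappa_i+\frac{m-i}2 .$$

For an integer $\nu\ge0$, let $E^{(\nu)}$ be $E_1$ reweighted by $\Pi_m^\nu=(1-t)^\nu$. This replaces each $c_i$ by $c_i+\nu$. Define
$$b_{i\nu}=\frac{c_i+\nu}{c_i+\nu+1/2},\qquad b_\nu=\prod_ib_{i\nu}=E^{(\nu)}\Pi_m,\qquad\theta_{i\nu}=\frac{\prod_{i'>i}b_{i'\nu}}{c_i+\nu+1/2}.$$
Note that $\theta_{i\nu}\le1/(a+1+\beta+\nu)$.

Let $\mathcal V_i=-\zeta_i^2B_i\,\partial/\partial B_i$, with the other independent variables held fixed. Since $\zeta_i^2=\Pi_{i-1}(1-B_i)$, integration by parts against the beta density gives
$$E^{(\nu)}\mathcal V_i\phi=(c_i+\nu+\tfrac12)\,E^{(\nu)}\{\Pi_{i-1}(b_{i\nu}-B_i)\,\phi\}.$$
After multiplication by $\theta_{i\nu}$, the sum over $i$ telescopes:
$$E^{(\nu)}\{(b_\nu-\Pi_m)\,\phi\}=\sum_i\theta_{i\nu}\,E^{(\nu)}\mathcal V_i\phi .\tag{17}$$

To compute $\mathcal V_i\phi$, let $e_i$ be the $i$th coordinate vector. Let $U_i$ be the upper triangular matrix with $U_i+U_i^\top=-\zeta_i(e_i\zeta^\top+\zeta e_i^\top)/2$. We have
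$$\mathcal V_i\zeta=\tfrac12\zeta_i\Pi_ie_i-\tfrac12\zeta_i^2\sum_{i'>i}\zeta_{i'}e_{i'}=\tfrac12\zeta_ie_i+U_i^\top\zeta .$$
It follows that $\mathcal V_i(R^\top R)=U_i^\top R^\top R+R^\top RU_i$. This equation has only one upper triangular solution $U_i$, so $\mathcal V_iR=RU_i$ and $\mathcal V_iD=DU_i$. As $\nabla\phi$ commutes with $Z$,
$$\mathcal V_i\phi=-\operatorname{tr}\{W(U_i+U_i^\top)\}=(W\zeta\zeta^\top)_{ii}.$$

By sign symmetry in an eigenbasis of $Z$, the matrices $W$ and $E^{(\nu)}(\zeta\zeta^\top|D)$ are diagonal in the same basis. Their product is therefore nonnegative definite, and $E^{(\nu)}\mathcal V_i\phi\ge0$ for every $i$. With $\phi_\nu=E^{(\nu)}\phi$, equation (17) now yields
$$0\le b_\nu(\phi_\nu-\phi_{\nu+1})\le\frac{E^{(\nu)}(\zeta^\top W\zeta)}{a+1+\beta+\nu}.\tag{18}$$

**Step 4: a bound on the velocity.** Expanding $g_\tau^{-\beta}=\{1-(1-\tau)\Pi_m\}^{-\beta}$ shows that $E_\tau=\sum_\nu P_\nu E^{(\nu)}$, where the probabilities $P_\nu$ satisfy
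$$(\nu+1)P_{\nu+1}=(1-\tau)(\beta+\nu)\,b_\nu P_\nu .$$
Let $\mathsf N$ be the mixing variable, and put $J_\nu=\operatorname{Cov}(\mathsf N,1\{\mathsf N>\nu\})$. Summation by parts gives
$$\frac{\mathrm d}{\mathrm d\tau}E_\tau\phi=-\frac{\operatorname{Cov}(\mathsf N,\phi_{\mathsf N})}{1-\tau}=\frac1{1-\tau}\sum_\nu J_\nu(\phi_\nu-\phi_{\nu+1}).\tag{19}$$

The sequence $\chi_\nu=(\beta+\nu)(1-b_\nu)=\frac12\sum_i(\beta+\nu)\theta_{i\nu}$ is nondecreasing, since $c_i+1/2\ge\beta$. By the recursion for $P_\nu$, the variable
$$\mathsf N-(1-\tau)(\beta+\mathsf N)\,b_{\mathsf N}=\tau\mathsf N+(1-\tau)(\chi_{\mathsf N}-\beta)$$
has mean zero, and its covariance with $1\{\mathsf N>\nu\}$ is $(\nu+1)P_{\nu+1}$. Hence $\tau J_\nu\le(\nu+1)P_{\nu+1}$. Inserting this and (18) into (19), we get
$$\frac{\mathrm d}{\mathrm d\tau}E_\tau\phi\le\frac1\tau\,E_\tau\left(\frac{\beta+\mathsf N}{a+1+\beta+\mathsf N}\,\zeta^\top W\zeta\right).$$
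Given $(D,\zeta)$, the variable $\mathsf N$ is negative binomial, and $\beta+\mathsf N$ has mean $\beta/g_\tau$. By Jensen's inequality,
$$\frac{\mathrm d}{\mathrm d\tau}E_\tau\phi\le E_\tau(\alpha^*\,\zeta^\top W\zeta)=E_\tau\sum_i\mu_i^*(\tau,Z)\,z_i(1-z_i)\frac{\partial\phi}{\partial z_i}.\tag{20}$$

**Step 5: conclusion.** By Bernstein approximation in the eigenvalues, we may assume that the function $\phi$ in the proposition is a polynomial. Put $c(\tau)=\mathrm e^{\epsilon\tau}$ and $\psi_\tau(Z)=\phi\{T_\tau(Z^{[c(\tau)]})\}$. For $\tau>0$ this is a smooth increasing spectral function, and
$$\partial_\tau\psi_\tau=-\sum_i\{\mu_i(\tau,Z^{[c(\tau)]})+\epsilon\}\,z_i(1-z_i)\frac{\partial\psi_\tau}{\partial z_i}.$$
By Lemma 1 and the definition of $\epsilon_j$,
$$\mu_i^*(\tau,Z)-\mu_i(\tau,Z^{[c(\tau)]})\le\frac{\max\{q(m+2)-2j,\,0\}}{j^2(j+3)}+\frac{m\epsilon}{2(j+3)}=\epsilon .$$
So (20) shows that $E_\tau\psi_\tau$ is nonincreasing in $\tau$. Its value at $\tau=1$ is the left side of the claimed inequality. Its limit as $\tau\to0$ is the right side, by bounded convergence and convergence of the laws in total variation. □

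### 3.3 Proof of Theorem 2

The ratio in (3) is unchanged by $(X,S,Y)\mapsto(XB,B^\top SB,YB)$ for nonsingular $B$. So we may take $\Sigma=I$. Put $\iota=0$ and $\Theta=M$ if $d>r$, and put $\iota=1$ and $\Theta=M^\top$ if $d<r$. Let $f=k-r+m$, and write $\Phi(f,u)=E\log H_k(X,S;u)$. By (3),
$$R\{(M,\Sigma),\hat p_I\}-R\{(M,\Sigma),\hat p_S\}=\Phi(f+d,w)-\Phi(f,u).\tag{21}$$

When $d<r$, the conditional law of $(XS^{-1}X^\top)^{-1}$ given $X$ is $W_m\{f,(XX^\top)^{-1}\}$ (Muirhead 1982, Theorem 3.2.11), and $k-q=f+1$. So in both cases (4) gives
$$\Phi(f,u)=E\varphi_f(u^{-1/2}\Theta+N)-ma\log u+K_f ,\tag{22}$$
where $N$ is a standard normal $l\times m$ matrix and
$$\varphi_f(x)=-a\log|x^\top x|+E\log F_{f+\iota}(S_f^{-1/2}x^\top xS_f^{-1/2}).$$
Here $K_f=0$ if $\iota=0$. If $\iota=1$, then with $\Lambda=\log\Gamma_m$,
$$K_f=a\Lambda'(f/2)+\Lambda\{(f+1)/2\}-\Lambda\{a+(f+1)/2\}.$$
All these expectations are finite. Indeed, restricting (8) to the event $D^\top D\preceq\Xi(I+\Xi)^{-1}/2$ shows that $F_f(\Xi)$ is at least a positive constant times $|\Xi(I+\Xi)^{-1}|^a$.

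We need one property of $\varphi_f$, which follows the argument of George et al. (2006) and Matsuda and Komaki (2015). As a function of one column of $x$, the quantity $|x^\top x|^{-a}$ is proportional to the power $-q$ of the norm of a projection of that column on a space of dimension $q+2$. It is therefore superharmonic in each column.

By the first case of Theorem 1, applied with $(l,m,f+\iota)$ in place of $(d,r,k)$, the function $|x^\top x|^{-a}F_{f+\iota}(S_f^{-1/2}x^\top xS_f^{-1/2})$ is a mixture of translates of $|x^\top x|^{-a}$. So it too is superharmonic in each column. Jensen's inequality then gives, for every nonnegative diagonal matrix $C$,
$$E\varphi_f(x+NC)\le\varphi_f(x).\tag{23}$$

We now treat the two effects of the new observation separately. In both parts, $x=u^{-1/2}\Theta+N$.

**(A) Reducing $u$.** Let $s=\operatorname{rank}M$. Since $\varphi_f$ depends only on singular values, we may assume that the last $m-s$ columns of $\Theta$ are zero. For $c>1$, let $C=\operatorname{diag}(c^{1/2}I_s,I_{m-s})$. In law, $xC$ is obtained from $(u/c)^{-1/2}\Theta+N$ by adding independent normal noise to the first $s$ columns. Moreover, the singular values of $xC$ are at least those of $x$. By (23) and the monotonicity of $F_{f+\iota}$,
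$$E\varphi_f\{(u/c)^{-1/2}\Theta+N\}\ge E\varphi_f(xC)\ge E\varphi_f(x)-as\log c .$$
Therefore
$$\Phi(f,u/c)-\Phi(f,u)\ge a(m-s)\log c .\tag{24}$$
The left side is always positive. This is clear if $s<m$. If $s=m$, it follows from $F_{f+\iota}(c\,\Xi)>F_{f+\iota}(\Xi)$.

**(B) Adding one degree of freedom.** Let $\epsilon$ be as in Proposition 1, and put $c=\mathrm e^\epsilon$. We show that
$$\Phi(f+1,u/c)\ge\Phi(f,u).\tag{25}$$
Define
$$\mathcal F_f(Z)=E\big[\,|\tilde Z|^{\iota/2}\,1\{\tilde Z\succeq Z\}\big],\qquad\tilde Z\sim\mathcal B_f .$$
This function is continuous, spectral and decreasing, with values in $[0,1]$. By (8), $F_{f+\iota}(\Xi)=\mathcal F_f\{(I+\Xi)^{-1}\}/\mathcal F_f(0)$. The three parts of Theorem 3 give
$$\mathcal F_{f+1}\{T(Z)\}=E\big[\,|T(\tilde Z)|^{\iota/2}\,1\{T(\tilde Z)\succeq T(Z)\}\big]\ge\mathcal F_f(Z).\tag{26}$$

Put $K_f^*=K_f-\log\mathcal F_f(0)$, which is zero if $\iota=0$. If $\iota=1$, the independence of $D$ and $L$ in Sect. 3.1 gives $\mathcal F_f(0)=E|\tilde S|^{1/2}/E|\tilde S+\tilde A|^{1/2}$. Hence
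$$K_f^*=a\Lambda'(f/2)+\Lambda(f/2)-\Lambda(a+f/2)=-\int_0^a(a-y)\,\Lambda''(f/2+y)\,\mathrm dy .$$
Since $\Lambda''$ is decreasing, $K_{f+1}^*\ge K_f^*$ in both cases.

By (22), and by (23) applied to all columns,
$$\begin{aligned}\Phi(f,u)&=-aE\log|u\,x^\top x|+E\log\mathcal F_f(Z_f)+K_f^*,\\
\Phi(f+1,u/c)&\ge-aE\log|u\,x^\top x|+E\log\mathcal F_{f+1}\big(Z_{f+1}^{[c]}\big)+K_{f+1}^* .\end{aligned}$$
Apply Proposition 1 to the truncations of $-\log\mathcal F_{f+1}$ and use monotone convergence. Together with (26), this gives
$$E\log\mathcal F_{f+1}\big(Z^{[c]}_{f+1}\big)\ge E\log\mathcal F_{f+1}\{T(Z_f)\}\ge E\log\mathcal F_f(Z_f).$$
This proves (25).

To finish, note that $f-m-1=k-r-1$. Applying (25) $d$ times gives
$$\Phi(f+d,u\mathrm e^{-\varepsilon})\ge\Phi(f,u).$$
By (6), the number $c=u\mathrm e^{-\varepsilon}/w$ exceeds one. Part (A), applied at $(f+d,u\mathrm e^{-\varepsilon})$ with this $c$, shows that the difference (21) is positive and at least $a(m-s)\{\log(1+u/v)-\varepsilon\}$. This is (7). □
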